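\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{setting}{Setting}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\ES}{\mathcal E_{\mathcal S}}
\newcommand{\LS}{\mathcal L_{\mathcal S}}
\newcommand{\jet}{\bar\nabla}
\newcommand{\ff}{\mathbf f}
\allowdisplaybreaks

\title{Size-Independent Generalization and Minimax Rates for\\ Sobolev Training of Deep ReLU Neural Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The derivative of a ReLU network jumps as its weights vary, so existing generalization bounds for Sobolev training of deep ReLU networks count parameters. We show that a bound on the path norm is enough when the evaluation points have a bounded density. For multi-input neural operators trained on hierarchical data with $n_1$ outer samples, the Sobolev generalization gap is $O(n_1^{-1/4})$. The bound is independent of the widths, the branch ranks and the number of sensors, it is polynomial in the depth, and its exponent is sharp. We then determine the minimax squared $H^1$ risk over the norm ball. With $N$ observations in total, value noise $\eta_0\le1$ and derivative noise $\eta_1$, it is
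\[
n_1^{-1/2}+N^{-1/3}+\min\bigl\{(\eta_0^2/N)^{1/5},\,(\eta_1^2/N)^{1/3}\bigr\}
\]
up to logarithmic factors. At unit noise, derivative labels therefore raise the optimal exponent in $N$ from $1/5$ to $1/3$. Minimizing the Sobolev loss over the norm ball has worst-case exponent exactly $1/4$.
\end{abstract}

\section{Introduction}

A neural operator is a surrogate for a map between function spaces, typically the solution map of a partial differential equation \cite{deeponet,mionet}. For example, the problem
\[
-\Delta u+a\,u=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega
\]
defines an operator $\cG(a,f,g)=u$ with three inputs. Fluxes, stresses and energies depend on $\nabla u$, so a useful surrogate must be accurate in a Sobolev norm. Sobolev training \cite{czarnecki} pursues this by adding derivative labels to the loss.

Yang, Zhang, Zhu, Liao and Liu \cite{source} analyzed Sobolev training of multi-input ReLU neural operators on hierarchical data. They point out the central obstacle: $\mathrm{ReLU}'$ is a step function, so the Lipschitz arguments that control network values do not apply to network derivatives. They use pseudo-dimension instead, and their estimate requires more outer samples than parameters. For value losses there is a second theory, in which the norm of the weights replaces their number \cite{neyshabur,golowich}, and which covers overparameterized networks. This raises two questions. Does a norm bound make Sobolev training of a deep ReLU model generalize? If so, what do the derivative labels gain?

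We answer both. Let $\cF$ be the class of neural operators
\begin{equation}\label{eq:arch}
u(x,z)=\sum_{s}e_s\prod_{i=1}^{\lambda}\mathcal B_{i,s}(x_i)\;\mathcal T_s(x,z),\qquad x_i=\mathcal D_if_i,\quad z\in[-1,1]^d,
\end{equation}
of path norm at most one, where the branches $\mathcal B_{i,s}$ and trunks $\mathcal T_s$ are ReLU networks with at most $L$ hidden layers. Widths, ranks and the dimension of the encoded input $x=(x_1,\dots,x_\lambda)$ are unrestricted. Trunks that depend only on $z$ give the architecture of \cite{source}. Input-dependent trunks are used for solutions with moving singularities \cite{shift,nomad}. The data consist of $n_1$ outer samples and $N$ observations in all. Full versions of the next two statements are in Section~\ref{sec:gen}.

\begin{theorem}[Informal generalization result]
Suppose that the evaluation points have a bounded density. For every input distribution and every target with bounded values and spatial derivatives, the generalization gap of the Sobolev loss is $O(n_1^{-1/4})$, uniformly over $\cF$. The constant is polynomial in $d$, $L$ and $\lambda$. For $L\ge2$ the exponent cannot be improved.
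\end{theorem}

The corresponding rate for a value loss is $n_1^{-1/2}$, so one derivative costs a square root. Without a condition on the evaluation points, no size-independent bound holds.

\begin{theorem}[Informal minimax result]
For targets in the closure of $\cF$, the squared $H^1$ risk has the following worst-case orders, up to logarithmic factors.
\begin{center}
\begin{tabular}{lll}
Labels & Estimator & Risk\\ \hline
noisy values & optimal & $n_1^{-1/2}+N^{-1/5}$\\
noisy values and derivatives & optimal & $n_1^{-1/2}+N^{-1/3}$\\
exact values, with or without derivatives & optimal & $n_1^{-1/2}+N^{-1/3}$
\end{tabular}
\end{center}
Up to the same factors, the Sobolev empirical risk minimizer over $\cF$ has risk at most $n_1^{-1/2}+N^{-1/4}$. For $L\ge2$ and independent samples, its exponent $1/4$ is attained by a target consisting of one neuron.
\end{theorem}

In the worst case, then, ordinary Sobolev training beats every method that sees only noisy values, although it is not optimal. Used optimally, noisy derivative labels are worth as much as removing all noise. The minimax lower bounds need only three neurons, so the whole class of deep operators is no harder to learn than a moving tent function.

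\subsection*{Related Work}

For Lipschitz operators, the rates in \cite{liu,weihs,source} are logarithmic in the sample size, and exponentially large networks are known to be necessary \cite{lanthalerstuart}. Algebraic rates require a smaller target class. One choice is the variation space of shallow encoder--decoder networks in \cite{yangshi}. Our minimax theorem concerns a norm ball of deep operators. It does not change the rates for the full Lipschitz class.

For derivatives of deep networks, the bounds in \cite{yyx,yangdeeponet,source,gradpen} go through VC dimension or pseudo-dimension and grow with the network size. Norm-based bounds for deep ReLU networks \cite{neyshabur,golowich,ew} concern values. Norm-based bounds for losses with derivatives are available for shallow networks in a fixed dimension \cite{lulu,siegel}, and for smooth activations one can apply contraction to $\sigma'$. We know of no earlier width-independent bound for derivatives of deep ReLU networks. The benefit of derivative data in classical smoothness classes was studied in \cite{hall}, where the exponents depend on the dimension. Suboptimality of least squares over large classes goes back to \cite{birgemassart}; see \cite{kur} for convex regression.

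Two known facts underlie our proofs. A ReLU network is a difference of convex functions \cite{tropical}, and uniformly close convex functions have close gradients in $L^2$ \cite{chazal}. The additional point is that the convex parts can be chosen as networks whose norm is larger only by a factor $L+1$. Their second differences bound the error made by replacing a derivative with a difference quotient. These second differences involve only network values, so they obey a size-independent law of large numbers. This controls derivatives at the sample points even when the network is chosen after seeing those points.

\section{Preliminaries}

\subsection{Notations}

\textbf{1.} Let $\sigma(t)=\max\{t,0\}$ and $\Omega=[-1,1]^d$. For a function of $z$, write $\partial_0g=g$, $\partial_jg=\partial g/\partial z_j$ and $\jet g=(\partial_0g,\dots,\partial_dg)$. Lipschitz constants in $z$ refer to $|\cdot|_\infty$. For a probability measure $\mu_z$ on $\Omega$, set
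\[
\langle g,\tilde g\rangle=\int\jet g\cdot\jet\tilde g\,d\mu_z,\qquad \|g\|^2=\langle g,g\rangle,\qquad\|g\|_\infty=\sup_\Omega|g|.
\]

\textbf{2.} Let $x$ range over a separable Hilbert space and $z$ over $\R^d$. A network of depth $0$ is an affine map $h=w\cdot x+w'\cdot z+b$, with $\nu(h)=|w|+|w'|_1+|b|$ and $\nu_z(h)=|w'|_1$. A network of depth at most $l$ is a finite sum
\begin{equation}\label{eq:net}
h=h_0+\sum_{k\ge1}c_k\sigma(h_k),\qquad \nu(h)=\nu(h_0)+\sum_{k\ge1}|c_k|\nu(h_k),
\end{equation}
where $h_0$ is affine and the other $h_k$ have depth at most $l-1$. The same recursion defines $\nu_z$. Every feedforward ReLU network with $l$ hidden layers has this form. The number $\nu$ is its path norm, and $\nu_z$ is the part due to paths that start at $z$.

Derivatives of networks are computed by backpropagation, with any fixed convention $\sigma'(0)\in[0,1]$. They are therefore defined at every point. By induction, for $|x|\le1$,
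\begin{equation}\label{eq:basic}
|h(x,z)|\le\nu(h)\max\{1,|z|_\infty\},\qquad|\nabla_zh(x,z)|_1\le\nu_z(h)\le\nu(h).
\end{equation}

\textbf{3.} The letters $c$ and $C_0$ denote positive absolute constants, and $C$ denotes a constant bounded by a polynomial in $d,L,\lambda,\rho$. Their values may change between lines. The $\epsilon_m$ are independent uniform signs. Suprema are read with outer expectations, and estimators are taken to be measurable selections.

\subsection{Problem Setting and Assumptions}

The target is an operator $\cG:\prod_{i=1}^\lambda\mathcal X_i\to W^{1,\infty}(\Omega)$. The input $f_i$ has law $\mu_i$ and is encoded by a measurable map $\mathcal D_i$ into a separable Hilbert space. Write $\ff=(f_1,\dots,f_\lambda)$ and $x=(\mathcal D_1f_1,\dots,\mathcal D_\lambda f_\lambda)$.

\begin{assumption}\label{as:x}
The encoded input satisfies $|x|\le1$.
\end{assumption}

For example, if $|f_i|\le1$, then $\mathcal D_if_i$ can list the values at any $M_i$ sensors, divided by $\sqrt{\lambda M_i}$. No smoothness of the inputs is needed.

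\begin{assumption}\label{as:z}
The law $\mu_z$ has a density. For some $\rho\ge1$ and each $j$, it is at most $\rho$ times the product of the uniform law of $z_j$ on $[-1,1]$ and some probability law of the other coordinates.
\end{assumption}

This holds if the joint density is bounded, and also if the conditional density of each coordinate given the others is bounded. Both assumptions are in force throughout. We write $u(x)$ for $u(x,\cdot)$ and measure the error by
\[
\cE(u)=\E_{\ff}\|u(x)-\cG(\ff)\|^2 .
\]

\subsection{Neural network architecture}

Fix $L\ge1$. For $u$ as in \eqref{eq:arch}, with all subnetworks of depth at most $L$, put
\[
\nu(u)=\sum_s|e_s|\,\nu(\mathcal T_s)\prod_{i=1}^\lambda\nu(\mathcal B_{i,s}).
\]
Define $\nu_z(u)$ by replacing $\nu(\mathcal T_s)$ with $\nu_z(\mathcal T_s)$. Then \eqref{eq:basic} holds for $u$. Let $\cF=\{u:\nu(u)\le1\}$, and let $\overline\cF$ consist of the pointwise limits of sequences in $\cF$ on $\{|x|\le1\}\times\Omega$. Other radii follow by rescaling the labels. Constant branches are allowed, so $\cF$ contains all plain networks of depth at most $L$ and norm at most one.

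\begin{remark}\label{rem:transport}
The transport equation $\partial_\tau v+w(\tau)f(\tau)\partial_zv=0$ with initial state $v_0$ has the solution $v(1,z)=v_0(z-\int_0^1wf)$. If $v_0$ is piecewise linear, this is a network of depth one in $(f,z)$. The targets used in the lower bound of Theorem~\ref{thm:minimax} have this form.
\end{remark}

\section{Approximation Error}\label{sec:approx}

This section shows how values control derivatives in $\cF$. The starting point is a convex splitting with a norm bound.

\begin{proposition}[Convex splitting]\label{prop:split}
Every $u\in\cF$ can be written as $u=U-V$ so that, for $|x|\le1$:
\begin{enumerate}
\item[(i)] $U(x,\cdot)$ and $V(x,\cdot)$ are convex and $1$-Lipschitz on $\R^d$;
\item[(ii)] at every $z$, the vector $\nabla_zu$ is a subgradient of $U(x,\cdot)$ minus a subgradient of $V(x,\cdot)$;
\item[(iii)] $\Phi_u:=U+V$ belongs to $2(L+1)\cF$.
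\end{enumerate}
\end{proposition}

By (ii), backpropagation gives the classical derivative for almost every $z$. Let $\cK$ be the set of $1$-Lipschitz functions $g:\Omega\to[-1,1]$ that are differences of two convex $1$-Lipschitz functions. By (i) and the Arzel\`a--Ascoli theorem, $u(x)\in\cK$ for all $u\in\overline\cF$.

\begin{proposition}[From values to derivatives]\label{prop:interp}
Let $A_0=8d\rho$. For $g,\tilde g\in\cK$ and $t>0$,
\[
\|g-\tilde g\|^2\le A_0t+8\,\mu_z\{|g-\tilde g|>t\}.
\]
In particular, $\|g-\tilde g\|^2\le A_0\|g-\tilde g\|_\infty$.
\end{proposition}

\begin{theorem}[Sobolev approximation by a finite class]\label{thm:net}
For any $x_1,\dots,x_n$ in the unit ball and any $0<t\le1$, there is a set $\cN\subset\cF$ with
\[
\log|\cN|\le Ct^{-2}\log^2(2n/t)
\]
such that every $u\in\overline\cF$ has some $v\in\cN$ satisfying
\[
\max_{m\le n}\|u(x_m)-v(x_m)\|_\infty\le t,\qquad\max_{m\le n}\|u(x_m)-v(x_m)\|^2\le A_0t .
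\]
\end{theorem}

Here and below, $x_m$ denotes a full encoded tuple. The three statements are proved in Section~\ref{sec:proof-approx}.

\section{Generalization Error}\label{sec:gen}

We use the hierarchical design of \cite{source}, with separate noise levels for values and derivatives and no growth condition on the inner sample sizes.

\begin{setting}[Hierarchical Sobolev data]\label{set}
Draw $n_1$ inputs from $\mu_1$. For each of them draw $n_2$ inputs from $\mu_2$, and continue to level $\lambda$. For each resulting tuple draw $n_z$ points from $\mu_z$. All draws are independent. List the $N=n_1\cdots n_\lambda n_z$ observations as $(\ff_m,z_m)$, and let $p_m=(x_m,z_m)$. The labels are
\[
y_m=\jet\cG(\ff_m)(z_m)+\xi_m\in\R^{d+1}.
\]
The noise coordinates are centered and independent of each other and of the design. They are sub-Gaussian, with variance proxy $\eta_0^2$ for the value and $\eta_1^2$ for each derivative. The convention $\eta_1=\infty$ means that derivatives are not observed. For $\eta_1<\infty$, put $\eta=\max\{\eta_0,\eta_1\}$ and
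\[
\LS(u)=\frac1N\sum_{m=1}^N|\jet u(p_m)-y_m|^2 .
\]
A \emph{Sobolev empirical risk minimizer} is any $\widehat u\in\cF$ with $\LS(\widehat u)\le\inf_{\cF}\LS+1/N$.
\end{setting}

\subsection{Arbitrary targets}

Set $\Theta=\rho^{1/2}\lambda^{3/4}(L+\log2d)^{3/4}$. The key estimate is the following.

\begin{proposition}[Rademacher complexity of derivatives]\label{prop:rad}
Let $(x_m,z_m,W_m)$, $m\le n$, be independent triples. Suppose that $|x_m|\le1$, that $z_m\sim\mu_z$ is independent of $x_m$, and that $W_m\ge0$ satisfies $\E[W_m^2\mid x_m,z_m]\le w^2$. Then, for $0\le j\le d$,
\[
\E\sup_{u\in\cF}\Bigl|\frac1n\sum_{m=1}^n\epsilon_mW_m\,\partial_ju(x_m,z_m)\Bigr|\le C_0\,w\,\Theta\,n^{-1/4}.
\]
\end{proposition}

\begin{theorem}[Size-independent Sobolev generalization]\label{thm:gap}
Consider Setting~\ref{set} with $\eta<\infty$.

(a) If $|\partial_j\cG(\ff)|\le B$ for all $\ff$ and $0\le j\le d$, then
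\begin{equation}\label{eq:gap}
\E\sup_{u\in\cF}\bigl|[\LS(u)-\LS(0)]-[\cE(u)-\cE(0)]\bigr|\le C_0\,d\,(1+B+\eta)\,\Theta\,n_1^{-1/4}.
\end{equation}
The excess risk $\E\,\cE(\widehat u)-\inf_\cF\cE$ of a Sobolev empirical risk minimizer obeys a bound of the same form.

(b) Let $L\ge2$, $d=1$, $\eta=0$, and let $\mu_z$ be uniform. For all sample sizes there are encoders and input laws such that every estimator with values in $\cF$ has expected excess risk at least $c\,n_1^{-1/4}$ for some target with $B=1$. Hence the exponent in \eqref{eq:gap} is sharp.
\end{theorem}

\begin{remark}
The proof of \eqref{eq:gap} does not use that the derivative labels come from the same function as the value labels. With $y_m=(f(z_m),0,\dots,0)$ for a bounded source $f$ and uniform $\mu_z$, it gives the same uniform bound for the Monte Carlo Ritz energy of the Neumann problem $-\Delta u+u=f$.
\end{remark}

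\begin{remark}
Assumption~\ref{as:z} cannot be dropped. Let $z=0$ always, and let $x$ be uniform on $2N$ orthonormal vectors $\mathbf v_k$. For small $\varepsilon>0$, the neurons $\frac12\sigma(z_1+\varepsilon\sum_k\pm\mathbf v_k\cdot x)$ lie in $\cF$. Their derivatives realize every pattern in $\{0,\frac12\}^{2N}$, and at least half of the inputs are unseen. The worst-case risk is thus bounded below by a constant.
\end{remark}

\subsection{Targets in the norm ball}

\begin{theorem}[Exact exponent of Sobolev empirical risk minimization]\label{thm:erm}
(a) In Setting~\ref{set}, if $\cG\in\overline\cF$, every Sobolev empirical risk minimizer satisfies
\[
\E\,\cE(\widehat u)\le Cn_1^{-1/2}\log^2(2n_1)+C(1+\eta)N^{-1/4}.
\]

(b) Let $L\ge2$, $d=1$, $n_1=N$, and let the noise be standard Gaussian. There are $\rho$, $N_0$ and $c'>0$, depending only on $L$ and $\lambda$, with the following property. For each $N\ge N_0$ there are encoders and laws satisfying Assumptions~\ref{as:x} and~\ref{as:z} such that, for the target $\cG(\ff)(z)=\sigma(z)$, every Sobolev empirical risk minimizer has
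\[
\E\,\cE(\widehat u)\ge c'N^{-1/4}.
\]
\end{theorem}

For Gaussian noise with variances $\eta_0^2$ and $\eta_1^2$, define
\[
\mathfrak M=\sup_{\text{encoders, laws}}\ \inf_{\widehat\cG}\ \sup_{\cG\in\overline\cF}\E\,\cE(\widehat\cG).
\]
The first supremum is subject to Assumptions~\ref{as:x} and~\ref{as:z}. The infimum is over all estimators, which need not be networks.

\begin{theorem}[Minimax Sobolev risk]\label{thm:minimax}
Let $L\ge1$, $0\le\eta_0\le1$, $0\le\eta_1\le\infty$, and
\[
t_*=\max\Bigl\{N^{-1/3},\ \min\bigl\{(\eta_0^2/N)^{1/5},(\eta_1^2/N)^{1/3}\bigr\}\Bigr\}.
\]
For all sample sizes in Setting~\ref{set},
\[
c\,\bigl(n_1^{-1/2}+t_*\bigr)\le\mathfrak M\le C\bigl(n_1^{-1/2}\log^2(2n_1)+t_*\log^2(2N)\bigr).
\]
The upper bound also holds for sub-Gaussian noise. It is attained by an estimator with values in $\cF$ that does not know the laws $\mu_i$ and $\mu_z$.
\end{theorem}

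Derivative labels thus reduce the order of $t_*$ exactly when $\eta_0\gg N^{-1/3}$ and $\eta_1\ll N^{1/5}\eta_0^{3/5}$. The formula also says how much inner data is useful. At unit noise, and ignoring logarithms, the outer sample size becomes the bottleneck at $n_1^{1/2}$ observations per outer sample with derivative labels, and at $n_1^{3/2}$ without them.

The basic lower-bound constructions use orthonormal encoded inputs and input-dependent trunks. The next result shows that smooth inputs do not improve the exponents. It also shows that, in high spatial dimension, trunks depending only on $z$ do not improve the exponents in $N$.

\begin{proposition}[Smooth inputs and plain networks]\label{prop:robust}
(a) Let $L\ge2$ and let $r\ge1$ be an integer. Restrict $f_1$ to the unit ball of $W^{r,\infty}([-1,1]^{d_1})$ and $\mathcal D_1$ to normalized point sampling. The lower bound of Theorem~\ref{thm:minimax} remains valid after division by $C_r\log^{r+5/2}(2N)$, where $C_r$ depends only on $r$.

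(b) Let $L\ge3$, $\rho\ge2$ and $d\ge\log_2N+5$. Restrict $\cF$ to networks of $z$ alone. For a suitable $\mu_z$, the minimax risk is at least $c\,d^{-3}t_*$, and the Rademacher complexity in Proposition~\ref{prop:rad}, with $n=N$, $j=1$ and $W_m=1$, is at least $c\,d^{-3/2}N^{-1/4}$.
\end{proposition}

The upper bounds are polynomial in $d$, so (b) is sharp up to logarithms for independent samples and $d\asymp\log N$. The proof is in Appendix~\ref{app:robust}.

\section{Proof of Main Results}

We use the following weighted form of the bound of Golowich, Rakhlin and Shamir \cite{golowich}. Appendix~\ref{app:tools} proves it and states the standard inequalities (F1)--(F5) used below.

\begin{lemma}[Complexity of values]\label{lem:val}
Let $\kappa=C_0\lambda^{3/2}(L+\log2d)^{1/2}$. For deterministic $|x_m|\le1$, $z_m\in[-2,2]^d$ and $W_m\ge0$,
\[
\E\sup_{u\in\cF}\Bigl|\sum_m\epsilon_mW_mu(x_m,z_m)\Bigr|\le\kappa\Bigl(\sum_mW_m^2\Bigr)^{1/2}.
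\]
\end{lemma}

\subsection{Proofs for Section~\ref{sec:approx}}\label{sec:proof-approx}

\begin{proof}[Proof of Proposition~\ref{prop:split}]
We first claim that a network $h$ of depth at most $l$ has a splitting $h=P-Q$ with three properties. The functions $P,Q$ are convex and $\nu_z(h)$-Lipschitz in $z$. They are networks of depth at most $l$ and norm at most $(l+1)\nu(h)$. At each point, $\nabla_zh$ is a subgradient of $P$ minus a subgradient of $Q$.

For $l=0$ take $P=h$ and $Q=0$. For $h$ as in \eqref{eq:net}, split $h_k=P_k-Q_k$ by induction. Note that $\max\{P_k,Q_k\}=Q_k+\sigma(h_k)$. With $c_k^\pm=\max\{\pm c_k,0\}$, define
\begin{align*}
P&=h_0+\sum_k\bigl(c_k^+\max\{P_k,Q_k\}+c_k^-Q_k\bigr)=h_0+\sum_kc_k^+\sigma(h_k)+\sum_k|c_k|Q_k,\\
Q&=\sum_k\bigl(c_k^-\max\{P_k,Q_k\}+c_k^+Q_k\bigr)=\sum_kc_k^-\sigma(h_k)+\sum_k|c_k|Q_k .
\end{align*}
The first expressions give convexity and the Lipschitz bound. The second give $P-Q=h$ and the norm bound $\nu(h)+l\sum_k|c_k|\nu(h_k)\le(l+1)\nu(h)$.

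For the subgradient property, write $\nabla_zh_k=\alpha_k-\beta_k$ with subgradients $\alpha_k$ of $P_k$ and $\beta_k$ of $Q_k$. Put $\theta_k=\sigma'(h_k)$. Then
\[
\theta_k\nabla_zh_k=[\theta_k\alpha_k+(1-\theta_k)\beta_k]-\beta_k .
\]
The bracket is a subgradient of $\max\{P_k,Q_k\}$, also when $h_k=0$. Summing over $k$ proves the claim.

Now let $u\in\cF$. After moving scalar factors into the trunks, $u=\sum_sb_s(x)\mathcal T_s(x,z)$ with $|b_s|\le1$ and $\sum_s\nu(\mathcal T_s)\le1$. Split $\mathcal T_s=P_s-Q_s$ and set
\[
U=\sum_s\Bigl(\frac{1+b_s}2P_s+\frac{1-b_s}2Q_s\Bigr),\qquad V=\sum_s\Bigl(\frac{1-b_s}2P_s+\frac{1+b_s}2Q_s\Bigr).
\]
Each summand is a convex combination with coefficients independent of $z$, which gives (i) and (ii). The identity $U+V=\sum_s(P_s+Q_s)$ gives (iii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:interp}]
Let $e=g-\tilde g$, and let $e_t$ be $e$ clipped to $[-t,t]$. Restrict $e$ to a line in direction $j$. There $|e'|\le2$. Also, $e'$ is a signed sum of four monotone functions with values in $[-1,1]$, so its total variation is at most $8$. Integration by parts gives
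\[
\int_{\{|e|\le t\}}(e')^2\,dz_j=\int_{-1}^1e_t'\,e'\,dz_j=[e_te']_{-1}^1-\int e_t\,de'\le12t .
\]
By Assumption~\ref{as:z}, $\int_{\{|e|\le t\}}|\nabla e|^2d\mu_z\le6d\rho t$. On the same set $e^2\le2t$. On its complement we use $|\jet e|^2\le8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:net}]
If $\cF$ shatters $k$ points with margin $\gamma$, Lemma~\ref{lem:val} gives $k\gamma\le\kappa\sqrt k$. The fat-shattering dimension at scale $\gamma$ is therefore at most $\kappa^2/\gamma^2$.

Choose a grid in $\Omega$ with covering radius $t/4$ and at most $(5/t)^d$ points. Apply (F4) at scale $t/4$ on the product of this grid with $\{x_1,\dots,x_n\}$. Moving the centers into $\cF$ gives a $t/2$-cover $\cN$ of the stated size. All functions are $1$-Lipschitz in $z$, so $\cN$ is a $t$-cover on $\{x_1,\dots,x_n\}\times\Omega$. Pointwise convergence in $\cF$ is uniform on this set, so the finitely many closed balls also cover $\overline\cF$. The Sobolev bound follows from Proposition~\ref{prop:interp}.
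\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}

\subsubsection{Step 1: complexity of derivatives}

\begin{proof}[Proof of Proposition~\ref{prop:rad}]
The left side is at most $w$ by \eqref{eq:basic}. For $j=0$, Lemma~\ref{lem:val} gives the bound $w\min\{1,\kappa/\sqrt n\}\le w\sqrt\kappa\,n^{-1/4}$, which suffices.

Let $j\ge1$ and $0<\tau\le1$. With $\mathbf e_j$ the $j$th coordinate vector, write
\[
D_\tau g(z)=\frac{g(z+\tau\mathbf e_j)-g(z)}\tau,\qquad\Delta_\tau g(z)=g(z+\tau\mathbf e_j)-2g(z)+g(z-\tau\mathbf e_j).
\]
If $g$ is convex and $\alpha$ is a subgradient at $z$, then $\alpha_j$ lies between the backward and forward difference quotients. Thus $0\le D_\tau g-\alpha_j\le\Delta_\tau g/\tau$. Proposition~\ref{prop:split} now gives, at every point,
\begin{equation}\label{eq:sandwich}
|\partial_ju-D_\tau u|\le\Delta_\tau\Phi_u/\tau .
\end{equation}
The quantity to be estimated is consequently at most
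\[
\E\sup_u\Bigl|\frac1n\sum_m\epsilon_mW_mD_\tau u(p_m)\Bigr|+\frac1\tau\,\E\sup_u\frac1n\sum_mW_m\Delta_\tau\Phi_u(p_m).
\]
The first term is at most $2\kappa w/(\tau\sqrt n)$ by Lemma~\ref{lem:val}.

For the second term we bound the mean and the fluctuation separately. On a line in direction $j$, the function $\varphi(s)=\Phi_u(s+\tau)-\Phi_u(s)$ is bounded by $2\tau$ in absolute value. Hence
\[
\int_{-1}^1\Delta_\tau\Phi_u\,dz_j=\int_{1-\tau}^1\varphi-\int_{-1-\tau}^{-1}\varphi\le4\tau^2 .
\]
Since $\Delta_\tau\Phi_u\ge0$, Assumption~\ref{as:z} yields $\E[W_m\Delta_\tau\Phi_u(p_m)]\le2w\rho\tau^2$ for each fixed $u$. Next, $\Delta_\tau\Phi_u$ is a combination of three values of $\Phi_u\in2(L+1)\cF$, with coefficients of total size $4$. By (F1) and Lemma~\ref{lem:val},
\[
\E\sup_u\Bigl|\frac1n\sum_m\bigl(W_m\Delta_\tau\Phi_u(p_m)-\E[W_m\Delta_\tau\Phi_u(p_m)]\bigr)\Bigr|\le\frac{16(L+1)\kappa w}{\sqrt n}.
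\]
As $(L+1)\kappa\le C_0\Theta^2/\rho$, the total is at most
\[
C_0w\Bigl(\rho\tau+\frac{\Theta^2}{\rho\tau\sqrt n}\Bigr).
\]
Take $\tau=\Theta n^{-1/4}/\rho$. If this exceeds one, the trivial bound $w$ suffices.
\end{proof}

\subsubsection{Step 2: the upper bound}

Consider first $n$ independent observations. The $j$th coordinate of observation $m$ contributes $\varphi_m(\partial_ju(p_m))$ to $\LS(u)-\LS(0)$, where $\varphi_m(s)=s^2-2sy_{m,j}$. On $[-1,1]$ this function is $W_m$-Lipschitz with $W_m=2+2|y_{m,j}|$, and it vanishes at zero. We may take $w=2(1+B+\eta)$. Apply (F1), then (F2) to $s\mapsto\varphi_m(s/W_m)$, and then Proposition~\ref{prop:rad}. After summing over $j$, the expected uniform deviation from the mean is at most
\begin{equation}\label{eq:indep}
C_0\,d\,(1+B+\eta)\,\Theta\,n^{-1/4}.
\end{equation}

In Setting~\ref{set}, fixing all inner indices leaves $n_1$ independent, identically distributed observations. The loss $\LS$ is the average of the losses of these subsamples, and a supremum of averages is at most the average of the suprema. Since $\E[\LS(u)-\LS(0)]=\cE(u)-\cE(0)$, this proves \eqref{eq:gap}. The excess risk of $\widehat u$ is at most twice the uniform deviation plus $1/N$. This proves (a).

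\subsubsection{Step 3: the lower bound}

All our lower bounds use the following \emph{$K$-point model}. The first input is encoded as $\mathbf v_J$, where $\mathbf v_1,\dots,\mathbf v_K$ are orthonormal and $J$ is uniform. The other inputs are encoded as zero. For $\omega\in\{0,1\}^K$, the linear map $\psi_\omega(x)=\sum_k\omega_k\mathbf v_k\cdot x$ satisfies
\begin{equation}\label{eq:psi}
\psi_\omega=\omega_J,\qquad\nu(\psi_\omega)\le\sqrt K .
\end{equation}
Let $\Lambda_t(s)=\sigma(s)-2\sigma(s-t)+\sigma(s-2t)$ be the tent of height $t$ on $[0,2t]$. A sawtooth with small slope has a much smaller height, so a very small gate can switch it off.

\begin{lemma}[Gated sawtooth]\label{lem:saw}
Let $L\ge2$, $0<\ell\le1$ and $q=\lceil\ell^{1/2}K^{1/4}\rceil$. There is a continuous piecewise linear function $S$, supported on $[-\ell,0]$, with $0\le S\le\ell/(16q^2)$ and with $|S'|=1/(8q)$ almost everywhere on its support. For every $\omega$, some $u_\omega\in\cF$ equals $\frac12\omega_JS(z_1)$ in the $K$-point model.
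\end{lemma}

\begin{proof}
Let $S(s)=\frac1{8q}\sum_{i=0}^{q-1}\Lambda_{\ell/(2q)}(s+\ell-i\ell/q)$. Each tent has norm at most $8$, so $\nu(S)\le1$. Put $\delta=\ell/(16q^2)$ and
\[
u_\omega=\tfrac12\sigma\bigl(S(z_1)-\delta\,\psi_{\mathbf1-\omega}\bigr).
\]
This equals $\frac12\omega_JS$, and $\nu(u_\omega)\le\frac12(1+\delta\sqrt K)\le1$.
\end{proof}

To prove (b), take $\ell=1$ and $K=512n_1$. Let $\bar S=8qS$, so that $\|\bar S\|^2\ge\frac12$ and $0\le\bar S\le1/(2q)$. Use the target $\cG_\omega=(2\omega_J-1)\bar S$ with $\omega$ uniform. Since $u_\omega=\omega_J\bar S/(16q)$,
\[
\E_\omega[\cE(u_\omega)-\cE(0)]=\frac12\Bigl(\frac1{(16q)^2}-\frac2{16q}\Bigr)\|\bar S\|^2\le-\frac1{64q}.
\]
For any estimator $\widetilde u$ with values in $\cF$,
\[
\cE(\widetilde u)-\cE(0)\ge-\frac2K\sum_k(2\omega_k-1)\langle\widetilde u(\mathbf v_k),\bar S\rangle .
\]
If $k$ is not among the outer samples, then $\omega_k$ is independent of the data and its term has mean zero. At most $n_1$ terms remain. For $g\in\cK$, the derivative $g'$ has total variation at most $4$, so integration by parts gives $|\langle g,\bar S\rangle|\le2/q$. Therefore
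\[
\E[\cE(\widetilde u)-\cE(0)]\ge-\frac{4n_1}{qK}=-\frac1{128q}.
\]
For some $\omega$ the expected excess risk is thus at least $1/(128q)\ge cn_1^{-1/4}$. Applying this to empirical minimizers with arbitrarily small tolerance shows that \eqref{eq:gap} is sharp. \qed

\subsection{Proof of Theorem~\ref{thm:erm}}

\subsubsection{Step 1: passing to new inputs}

Let $\ES(u)=\frac1N\sum_m\|u(x_m)-\cG(\ff_m)\|^2$ be the error on the training inputs, integrated over $z$.

\begin{lemma}\label{lem:outer}
If $\cG\in\overline\cF$, then $\E\sup_{u\in\cF}[\cE(u)-2\ES(u)]\le Cn_1^{-1/2}\log^2(2n_1)$.
\end{lemma}

\begin{proof}
We replace the loss by a comparable one that is Lipschitz for the uniform norm. Regard $\cG$ as a function of $x$ and set
\[
\phi_u(x)=\inf_{g\in\cK}\bigl\{\|g-\cG(x)\|^2+A_0\|g-u(x)\|_\infty\bigr\}.
\]
Proposition~\ref{prop:interp} and the choice $g=u(x)$ give
\[
\tfrac12\|u(x)-\cG(x)\|^2\le\phi_u(x)\le\|u(x)-\cG(x)\|^2\le8 .
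\]
Hence $\cE(u)-2\ES(u)\le2\bigl(\E\phi_u-\frac1N\sum_m\phi_u(x_m)\bigr)$. By averaging over the inner indices as before, it suffices to bound this deviation for $n_1$ independent inputs.

We have $|\phi_u(x)-\phi_v(x)|\le A_0\|u(x)-v(x)\|_\infty$. Theorem~\ref{thm:net} therefore bounds the empirical entropy of $\{\phi_u\}$ at scale $A_0t$ by $Ct^{-2}\log^2(2n_1/t)$. By (F1) and (F5), the expected supremum is at most
\[
\frac C{\sqrt{n_1}}\Bigl(1+\int_{n_1^{-1/2}}^1\frac{\log(2n_1/t)}t\,dt\Bigr)\le\frac{C\log^2(2n_1)}{\sqrt{n_1}}.\qedhere
\]
\end{proof}

\subsubsection{Step 2: the upper bound}

Conditionally on all inputs, the $N$ observations are independent, and $\LS(u)-\LS(0)$ has mean $\ES(u)-\ES(0)$. Proposition~\ref{prop:rad} allows deterministic $x_m$, so \eqref{eq:indep} applies with $n=N$ and $B=1$. Theorem~\ref{thm:net} gives $\inf_\cF\ES=0$. Hence $\E\,\ES(\widehat u)\le C(1+\eta)N^{-1/4}$, and Lemma~\ref{lem:outer} proves (a).

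\subsubsection{Step 3: the lower bound}

We show that spending part of the norm on fitting the derivative noise lowers the empirical loss more than spending all of it on the target.

Use the $K$-point model with $K=N$. Let $\ell\in(0,1)$ be a constant to be chosen, and take $q,S,u_\omega$ from Lemma~\ref{lem:saw}. For large $N$ we have $q\le2\ell^{1/2}N^{1/4}$. Let $z$ be uniform on $[0,\ell]$ with probability $p\le\frac12$, and uniform on $[-\ell,0]$ otherwise. Assumption~\ref{as:z} holds with $\rho=2/\ell$. Write
\[
Z(u)=\frac1N\sum_m\xi_m\cdot\jet u(p_m),\qquad|u|_N^2=\frac1N\sum_m|\jet u(p_m)|^2 .
\]
Expanding the inequality $\LS(\widehat u)\le\LS(u_\omega)+1/N$ gives, for every $\omega$,
\begin{equation}\label{eq:comp}
2Z(\widehat u)\ge2Z(u_\omega)-|u_\omega-\cG|_N^2-1/N .
\end{equation}

\emph{The minimizer correlates with the noise.} Let $\zeta_k=\sum_{m:J_m=k}\xi_m\cdot\jet S(z_m)$. Choose $\omega_k=1$ exactly when $\zeta_k>0$, so that $Z(u_\omega)=\frac1{2N}\sum_k\zeta_k^+$ almost surely. With probability at least $1-e^{-1/2}$, some observation has $J_m=k$ and $z_m<0$. Given such a design, $\zeta_k$ is a centered Gaussian variable of variance at least $(8q)^{-2}$. Hence $\E\zeta_k^+\ge c/q$, while $\E\zeta_k^2\le q^{-2}$.

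It follows that $\E Z(u_\omega)\ge c/q$ and $\E Z(u_\omega)^2\le q^{-2}$. The Paley--Zygmund inequality gives an absolute constant $c_1\in(0,1)$ with
\[
\mathbb P\{Z(u_\omega)\ge c_1/q\}\ge c_1 .
\]
Set $p=c_1^2/(16q)$, and let $\widehat p$ be the fraction of observations with $z_m>0$. Then $|u_\omega-\cG|_N^2\le q^{-2}+2\widehat p$. By Markov's inequality, $2\widehat p\le c_1/(2q)$ outside an event of probability at most $c_1/4$. For large $N$, also $q^{-2}+1/N\le c_1/(2q)$. So \eqref{eq:comp} gives
\begin{equation}\label{eq:big}
\mathbb P\Bigl\{Z(\widehat u)\ge\frac{c_1}{4\sqrt\ell}N^{-1/4}\Bigr\}\ge\frac{3c_1}4 .
\end{equation}

\emph{Networks with slope near one cannot do so.} Let $\cF'=\{u\in\cF:\nu_z(u)\ge1-\ell\}$. For $u\in\cF'$, the rescaled network $\widetilde u(x,z)=u(x,\ell z)$ has norm
\[
\nu(\widetilde u)=\nu(u)-(1-\ell)\nu_z(u)\le2\ell .
\]
Thus $\partial_1u(x,z)=2\,\partial_1v(x,z/\ell)$ with $v=\widetilde u/(2\ell)\in\cF$. The law of $z/\ell$ satisfies Assumption~\ref{as:z} with $\rho=2$. Write each Gaussian noise coordinate as a random sign times its modulus. Proposition~\ref{prop:rad} for the derivatives and Lemma~\ref{lem:val} for the values give
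\[
\E\sup_{u\in\cF'}|Z(u)|\le C_1N^{-1/4},
\]
where $C_1$ depends on $L$ and $\lambda$ but not on $\ell$. This supremum is at most $4C_1N^{-1/4}/c_1$ outside an event of probability at most $c_1/4$.

Fix $\ell$ so small that $c_1/(4\sqrt\ell)>4C_1/c_1$. By \eqref{eq:big}, $\widehat u\notin\cF'$ with probability at least $c_1/2$. On this event $|\partial_1\widehat u|<1-\ell$ everywhere, whereas $\partial_1\cG=1$ for $z>0$. Consequently
\[
\E\,\cE(\widehat u)\ge\tfrac12c_1\,p\,\ell^2\ge c'N^{-1/4}.
\]
This proves (b). \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}\label{sec:proof-minimax}

Observe that $t_*=\min\{t_0,t_1\}\le1$, where
\[
t_0=\max\{N^{-1/3},(\eta_0^2/N)^{1/5}\},\qquad t_1=\max\{N^{-1/3},(\eta_1^2/N)^{1/3}\}.
\]
For the upper bound, condition on all inputs. Let $\cN$ be given by Theorem~\ref{thm:net} for $x_1,\dots,x_N$ and $t=t_*$. It depends on neither the evaluation points nor the labels, and $\log|\cN|\le Ct^{-2}\log^2(2N)$. Let $v_0\in\cN$ approximate $\cG$ as in that theorem. By Lemma~\ref{lem:outer}, it suffices to find an estimator $\widetilde u\in\cN$ with
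\begin{equation}\label{eq:goal}
\E\,\ES(\widetilde u)\le Ct\log^2(2N).
\end{equation}
We twice use the following consequence of Jensen's inequality:
\begin{equation}\label{eq:max}
\text{if }\E e^{Y_v}\le1\text{ for all }v\in\cN,\text{ then }\E\max_vY_v\le\log|\cN| .
\end{equation}

\subsubsection{Step 1: using derivative labels}

Suppose that $t=t_1$. Let $\widetilde u$ minimize $\LS$ over $\cN$. For $v\in\cN$ put
\[
E_m=\jet(v-\cG)(p_m),\qquad X_m(v)=|E_m|^2-2\xi_m\cdot E_m .
\]
Then $\widetilde u$ minimizes $\sum_mX_m$. Let $s=1/(4+4\eta^2)$. Since $2s\eta^2\le\frac12$ and $s|E_m|^2/2\le1$, integrating out the noise gives
\[
\E e^{-sX_m(v)}\le\E e^{-s|E_m|^2/2}\le1-\frac s4\E|E_m|^2 .
\]
So \eqref{eq:max} applies to $Y_v=s\bigl(N\ES(v)/4-\sum_mX_m(v)\bigr)$. Moreover,
\[
\E\sum_mX_m(\widetilde u)\le\E\sum_mX_m(v_0)=N\ES(v_0)\le NA_0t .
\]
Therefore $\E\,\ES(\widetilde u)\le4A_0t+16(1+\eta^2)\log|\cN|/N$. Since $1+\eta^2\le2Nt^3$, this proves \eqref{eq:goal}.

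\subsubsection{Step 2: using values only}

Suppose that $t=t_0$. By Proposition~\ref{prop:interp}, it is enough to make value errors larger than $5t$ rare. We achieve this with pairwise tests, in the spirit of \cite{birge}.

Let $H=\log(2N|\cN|)$ and $I(u,v)=\{m:|u(p_m)-v(p_m)|>4t\}$. Call $u\in\cN$ \emph{admissible} if, for every $v\in\cN$, the set $I=I(u,v)$ satisfies
\[
\Bigl|\sum_{m\in I}\operatorname{sign}\bigl(u(p_m)-v(p_m)\bigr)\,\bigl(y_{m,0}-u(p_m)\bigr)\Bigr|\le t|I|+\eta_0\sqrt{2H|I|}.
\]
Let $\widetilde u$ be an admissible element, or any element of $\cN$ if there is none.

We have $|v_0-\cG|\le t$ at all observations. A sub-Gaussian tail bound and a union bound over $v$ show that $v_0$ is admissible with probability at least $1-1/N$. On that event, combine the inequalities for $(\widetilde u,v_0)$ and $(v_0,\widetilde u)$. With $I=I(\widetilde u,v_0)$, they give
\[
4t|I|\le\sum_{m\in I}|\widetilde u(p_m)-v_0(p_m)|\le2t|I|+2\eta_0\sqrt{2H|I|}.
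\]
Hence $|I|\le2\eta_0^2H/t^2$ on that event, and $\E|I|\le2\eta_0^2H/t^2+1$.

For fixed $v$, the count $|I(v,v_0)|$ is a sum of independent Bernoulli variables. Its mean is
\[
M(v)=\sum_m\mu_z\{|v(x_m)-v_0(x_m)|>4t\},
\]
so $\E e^{-|I(v,v_0)|}\le e^{-M(v)/2}$. By \eqref{eq:max}, $\E M(\widetilde u)\le2\E|I|+2\log|\cN|$. Proposition~\ref{prop:interp} at level $5t$ now gives
\[
\E\,\ES(\widetilde u)\le5A_0t+\frac{8\,\E M(\widetilde u)}N\le Ct+C\Bigl(\frac1{Nt^2}+\frac{\eta_0^2}{Nt^4}\Bigr)\log^2(2N).
\]
Both fractions are at most $t$, which proves \eqref{eq:goal}.

\subsubsection{Step 3: the lower bound}

Use the $K$-point model with uniform $\mu_z$, and apply Assouad's method \cite{tsybakov}. Suppose that $\cG_\omega=g_{\omega_J}$ for two functions $g_0,g_1$ of $z_1$. Suppose also that flipping one bit of $\omega$ changes the law of the data by at most $\frac12$ in total variation. The risk is the average over $k$ of the errors conditional on $J=k$, and
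\[
\|g-g_0\|^2+\|g-g_1\|^2\ge\tfrac12\|g_0-g_1\|^2\quad\text{for every }g.
\]
Integrating against the minimum of the two data laws and averaging over $k$ and $\omega$ gives
\begin{equation}\label{eq:assouad}
\mathfrak M\ge\tfrac18\|g_0-g_1\|^2 .
\end{equation}

\emph{A moving kink.} Let $K\in[2n_1,4n_1]$ be a power of two. Put $t=K^{-1/2}$ and $\cG_\omega=\frac12\sigma(z_1-t\psi_\omega)\in\cF$. A given index occurs in the data with probability at most $n_1/K\le\frac12$, which bounds the total variation. Since $\|g_0-g_1\|^2\ge t/8$, we get $\mathfrak M\ge cn_1^{-1/2}$.

\emph{A moving tent.} Let $t=t_*/4$, and let $K\in[t^{-2}/2,t^{-2}]$ be a power of two. Put
\[
\cG_\omega=\tfrac1{16}\Lambda_t(z_1-2t\psi_\omega).
\]
By \eqref{eq:psi}, $\nu(\cG_\omega)\le(4+8t\sqrt K+4t)/16\le1$. The functions $g_0$ and $g_1$ differ only for $z_1\in[0,4t]$, an event of probability $2t$. There their values differ by at most $t/16$, and their derivatives differ by exactly $1/16$ almost everywhere. In particular $\|g_0-g_1\|^2\ge t/128$.

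If $t_*=N^{-1/3}$, the probability that flipping a bit changes any observation is at most $2tN/K\le4Nt^3=\frac1{16}$. Otherwise $Nt^5\le\eta_0^2$ and $Nt^3\le\eta_1^2$. The Kullback--Leibler divergence between the two data laws is then at most
\[
\frac N{2K}\cdot\frac t{128}\Bigl(\frac{t^2}{\eta_0^2}+\frac1{\eta_1^2}\Bigr)\le\frac1{64},
\]
and Pinsker's inequality bounds the total variation by $\frac12$. These computations use only the marginal law of each $(J_m,z_m)$, so they hold for every hierarchical design. In both cases \eqref{eq:assouad} gives $\mathfrak M\ge ct_*$. \qed

\section{Conclusion}

A bound on the path norm controls the derivatives of a deep ReLU neural operator at randomly placed points, whatever the size of the network. The sharp uniform rate is $n_1^{-1/4}$. For targets in the norm ball and noisy data, derivative labels change the minimax exponent in $N$ from $1/5$ to $1/3$, and norm-constrained Sobolev training reaches $1/4$.

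Three questions remain. First, the optimal estimators search an exponentially large set. It would be useful to find a practical regularizer that attains $N^{-1/3}$. Second, for trunks that depend only on $z$ and for fixed small $d$, our upper bounds hold but need not be sharp. Third, losses with second derivatives require smoother activations and an analogue of \eqref{eq:sandwich} of higher order.

\appendix

\section{Standard Inequalities and Proof of Lemma~\ref{lem:val}}\label{app:tools}

\begin{enumerate}
\item[(F1)] \emph{Symmetrization} \cite{lt}. For independent $X_m$,
\[
\E\sup_\phi\Bigl|\sum_m(\phi(X_m)-\E\phi(X_m))\Bigr|\le2\,\E\sup_\phi\Bigl|\sum_m\epsilon_m\phi(X_m)\Bigr|.
\]
\item[(F2)] \emph{Contraction} \cite[Theorem~4.12 and its proof]{lt}. Let $T\subset\R^n$ be bounded, let $\varphi_m$ be $1$-Lipschitz with $\varphi_m(0)=0$, and let $F$ be convex and increasing. Then
\[
\E F\Bigl(\sup_{t\in T}\sum_m\epsilon_m\varphi_m(t_m)\Bigr)\le\E F\Bigl(\sup_{t\in T}\sum_m\epsilon_mt_m\Bigr).
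\]
Also $\E\sup_T|\sum_m\epsilon_m\varphi_m(t_m)|\le2\,\E\sup_T|\sum_m\epsilon_mt_m|$.
\item[(F3)] \emph{Vector contraction} \cite{maurer}. If $T\subset(\R^k)^n$ is bounded and each $\varphi_m$ is $M$-Lipschitz for the Euclidean norm, then
\[
\E\sup_{t\in T}\sum_m\epsilon_m\varphi_m(t_m)\le\sqrt2\,M\,\E\sup_{t\in T}\sum_{m,i}\epsilon_{mi}t_{mi}.
\]
\item[(F4)] \emph{Uniform covering} \cite[Theorem~12.8]{anthony}. Suppose that a class of $[-1,1]$-valued functions has fat-shattering dimension at most $D$ at scale $t/4$, where $0<t\le1$. On any $n$ points it has a $t$-cover in the maximum norm whose log-cardinality is at most $C_0(1+D)\log^2(2n/t)$.
\item[(F5)] \emph{Entropy integral} \cite{sst}. Let a class be bounded by $B$, and let $H(t)$ be the logarithm of its empirical $L^2$ covering number on $n$ points. For $0<t'\le B$, its normalized empirical Rademacher average is at most $C_0\bigl(t'+n^{-1/2}\int_{t'}^B\sqrt{1+H(t)}\,dt\bigr)$.
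\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:val}]
We follow the exponential-moment argument of \cite{golowich}. Discard zero weights and normalize so that $\sum_mW_m^2=1$. Let $\mathcal A_l$ be the class of networks of depth at most $l$ and norm at most one, and put
\[
Z_l=\sup_{h\in\mathcal A_l}\sum_m\epsilon_mW_mh(x_m,z_m).
\]
By homogeneity, $\mathcal A_l$ lies in the convex hull of $\mathcal A_0\cup\sigma(\mathcal A_{l-1})\cup(-\sigma(\mathcal A_{l-1}))$. Since $W_m\sigma(h)=\sigma(W_mh)$, (F2) gives $\E e^{sZ_l}\le3\,\E e^{sZ_{l-1}}$ for $s>0$.

The variable $Z_0$ is the maximum of $|\sum\epsilon_mW_mx_m|$, $|\sum\epsilon_mW_mz_m|_\infty$ and $|\sum\epsilon_mW_m|$. The first of these has mean at most one. Apply the bounded differences inequality to it and Hoeffding's lemma to the others. This gives $\E e^{sZ_0}\le(2d+3)e^{s+2s^2}$. Hence
\[
\E Z_L\le\inf_{s>0}\Bigl(1+2s+\frac{\log(3^L(2d+3))}s\Bigr)\le C_0(L+\log2d)^{1/2}.
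\]

Finally, $\cF$ lies in the convex hull of the products of $\lambda+1$ elements of $\mathcal A_L$, of which $\lambda$ do not depend on $z$. This set of products is symmetric. The product map $\Pi$ is $2\sqrt{\lambda+1}$-Lipschitz on $[-1,1]^\lambda\times[-2,2]$. Applying (F3) to $\varphi_m(t)=W_m\Pi(t/W_m)$ bounds the required expectation by $2\sqrt2\,(\lambda+1)^{3/2}\,\E Z_L$.
\end{proof}

\section{Proof of Proposition~\ref{prop:robust}}\label{app:robust}

We construct a substitute for \eqref{eq:psi}. Let $K=2^k$, and let $J=(s_1,\dots,s_k)$ be uniform on $\{\pm1\}^k$. Suppose that each $s_i$ is computed by a network of depth $l$ and norm at most $D$, where $D\ge1$.

A parity $\prod_{i\in A}s_i$ is a piecewise linear function of $\sum_{i\in A}s_i$, with slopes $\pm1$ and at most $k$ breakpoints in $[-k,k]$. It is therefore a network of depth $l+1$ and norm at most $\Gamma:=C_0Dk^2$. By Parseval's identity and the Cauchy--Schwarz inequality, the Walsh coefficients of any $\omega:\{\pm1\}^k\to\{0,1\}$ have $\ell^1$ norm at most $\sqrt K$. This yields a network $\psi_\omega$ of depth $l+1$ with
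\[
\psi_\omega=\omega_J,\qquad\nu(\psi_\omega)\le\Gamma\sqrt K .
\]
In Step~3 of Section~\ref{sec:proof-minimax}, keep $K$ and replace $t$ by $t/\Gamma$. The targets then have depth $l+2$ and norm at most one. The bounds on total variation only improve, and the lower bound on the risk is divided by $\Gamma$. In both constructions $k\le\log_2N+4$.

(a) Place $k$ equispaced sensors along the first coordinate axis. Let $f_1$ be a sum of $k$ disjoint smooth bumps in that coordinate, centered at the sensors, with signed heights $c_rk^{-r}s_i$. For small $c_r$ this function lies in the unit ball of $W^{r,\infty}$. With sensor values divided by $\sqrt k$, each $s_i$ is a linear function of $x$ of norm $k^{r+1/2}/c_r$. Thus $l=0$ and $\Gamma\le C_rk^{r+5/2}$.

(b) Let $\mu_z$ be uniform on $\{z\in\Omega:|z_i|>1/(2d)\text{ for }i\ge2\}$. Its density relative to the uniform law is at most $2$. On this set,
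\[
s_i=\operatorname{sign}(z_{i+1})=\sigma(2dz_{i+1}+1)-\sigma(2dz_{i+1}-1)-1,
\]
so $l=1$ and $\Gamma\le C_0d^3$. The index $J$ is uniform, locally constant and independent of $z_1$. The moving-tent argument therefore applies and gives the bound $c\,d^{-3}t_*$.

For the Rademacher complexity, take a power of two $K\in[N,2N]$. Use the construction of Lemma~\ref{lem:saw} with $\ell=1$, the new $\psi_\omega$, and $q=\lceil\Gamma^{1/2}K^{1/4}\rceil$. Then $u_\omega\in\cF$ has depth three, and almost surely
\[
\sup_\omega\sum_m\epsilon_m\partial_1u_\omega(z_m)=\frac12\sum_{b\in\{\pm1\}^k}\Bigl(\sum_{m:J_m=b}\epsilon_mS'(z_{m,1})\Bigr)^+ .
\]
The expected number of indices $b$ that occur exactly once is $N(1-1/K)^{N-1}\ge N/e$. Each contributes $1/(32q)$ in expectation. Dividing by $N$ gives the bound $c\,d^{-3/2}N^{-1/4}$. \qed

\end{document}
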